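\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}

\title{Optimal Quantum Rates for the Hurst Exponent\\ of Lognormal Fractional Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can the roughness of volatility be learned from a quantum state that encodes one record of returns? We answer this up to constant factors for $n$ conditionally Gaussian returns whose log-variance is a fractional Brownian motion independent of the innovations. Its Hurst exponent $H$ and its scale are unknown and range over a compact set. With $M$ copies of the state and arbitrary joint measurements, the minimax rate for $H$ is $\min(n,M)^{-1/(4H+2)}$. With $Q$ ideal, possibly controlled, queries to a preparation unitary and its inverse, the rate is $n^{-1/(4H+2)}+Q^{-a(H)}$, where $a(H)=3/(8H+4)$ for $H\le1/4$ and $a(H)=2/(4H+3)$ for $H\ge1/4$. The gain from coherent access is therefore polynomial at every $H$, is never quadratic, and changes form at $H=1/4$. For $H\le1/4$, the accuracy of the fully observed record costs of order $n^{2/3}$ queries, against $n$ copies. The upper bound rests on two circuits that write a quadratic function of outcome probabilities into the phase of one qubit. The lower bound holds for all adaptive protocols and rests on an inequality for the response of a query circuit to correlated changes in the variances of its amplitudes. Only queries are counted.
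\end{abstract}

\section{Introduction}\label{sec:intro}

If one record of asset returns is available only as a quantum state, how many preparations does it take to learn how rough its volatility is? Vidakovic \cite{V} studied the corresponding question for a path of fractional Brownian motion (fBm). There the Hurst exponent $H$ fixes the division of energy among wavelet levels, each level share is the probability of a measurement outcome, and amplitude estimation lowers the cost of the estimator quadratically.

In finance, fBm appears one layer deeper. Returns are nearly uncorrelated, and it is the logarithm of their variance that is modelled by a fractional process, with $H>1/2$ in \cite{CR} and with $H$ near $0.1$ in the rough volatility models of \cite{GJR}. When all $n$ returns are observed, the optimal rate for $H$ is $n^{-1/(4H+2)}$. This rate was found for fBm in noise by Gloter and Hoffmann \cite{GH} and Szymanski \cite{Sz}, and for volatility models by Rosenbaum \cite{Ro} and Chong et al.\ \cite{CHLRS}. That theory has no query budget.

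Existing quantum readouts do not settle the problem. The signs of the returns are independent and uniform, so the mean of a shift-averaged level share of the returns does not depend on $H$. To see $H$, one can divide time into $K$ blocks and compare the energy shares of neighbouring blocks. Their relative differences have size $K^{-H}$, and the record determines the mean square of these differences to relative accuracy $K^{-1/2}$. This mean square is \emph{quadratic} in the outcome probabilities. Resolving every share by multidimensional amplitude estimation \cite{vA} takes about $K^{1+H}$ queries. Quantum uniformity testers \cite{BHH,LWL,CKO} handle such a quadratic function more cheaply, but they detect it at the size of the permitted error, whereas here it is $\sqrt K$ times larger than that error.

We determine the minimax rate in the lognormal model of Section~\ref{sec:setting}, with volatility independent of the innovations and parameters in a compact set. With $M$ copies it is $\min(n,M)^{-1/(4H+2)}$. With $Q$ coherent queries it is
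\begin{equation}\label{eq:rate}
n^{-1/(4H+2)}+Q^{-a(H)},\qquad
a(H)=\begin{cases}3/(8H+4),&H\le1/4,\\ 2/(4H+3),&H\ge1/4.\end{cases}
\end{equation}
Theorem~\ref{thm:upper} attains these rates without knowledge of the parameters, and Theorem~\ref{thm:lower} shows that no protocol improves on them. There are no logarithmic gaps, and no relation between $n$ and the budget is assumed. Until the record is exhausted, $Q$ queries are worth $Q^{3/2}$ copies when $H\le1/4$, and $Q^{(8H+4)/(4H+3)}$ copies when $H\ge1/4$.

On the algorithmic side, Section~\ref{sec:circuits} estimates a quadratic function of $K$ probabilities to accuracy $1/s$ with $O(\min\{s^{2/3}K^{1/3},(sK)^{1/2}\})$ queries, under sup-norm conditions that our records satisfy. This is the cost at which Canonne, Kothari and O'Donnell \cite{CKO} test uniformity at distance $s^{-1/2}$, and we keep it when the function is polynomially larger than $1/s$. Our circuits run many weak probes side by side and serve all of them with a single mean estimation. The building blocks are known: the mean estimator of \cite{KO}, phases that are linear in the probabilities \cite{vA}, and product formulas \cite{Su}. Section~\ref{sec:hurst} calibrates the resulting statistics.

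On the other side, Section~\ref{sec:lower} compares two spectra that cross at a chosen frequency, as in the classical lower bounds \cite{GH}. The new step is Lemma~\ref{lem:response}, whose two terms match the two circuits. Its proof holds the innovations in superposition, following the recording technique of Zhandry \cite{Zh} and Hamoudi and Magniez \cite{HM}. A related progress measure for Haar-random preparation oracles appears in \cite{BEM}.

\section{Setting}\label{sec:setting}

\paragraph{Record.}
Let $n$ be a power of two. The record is
$$
X_t=\exp\{\tfrac12\nu B^H(t/n)\}\,\eps_t,\qquad t=0,\dots,n-1,
$$
where $B^H$ is a standard fBm and the $\eps_t$ are independent $N(0,1)$ variables, independent of $B^H$. The pair $(H,\nu)$ lies in a fixed rectangle $\Theta=[H_-,H_+]\times[\nu_-,\nu_+]\subset(0,1)\times(0,\infty)$ with nonempty interior.

\paragraph{Encoding.}
The state is $\ket X=\|X\|^{-1}\sum_tX_t\ket t$. The record is drawn once, and probabilities refer both to this draw and to the measurements. A flag qubit provides a fixed state $\ket\emptyset$ orthogonal to all $\ket t$.

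\paragraph{Access model.}
Under \emph{sampling access}, a protocol makes any joint measurement on $M$ copies of $\ket X$. Under \emph{coherent access}, it makes at most $Q$ calls to $\A$ or $\A^\dagger$, where $\A$ is a unitary with $\A\ket\emptyset=\ket X$, and it must work for every such unitary. These are the two models of \cite{V}, except that we allow joint measurements and controlled calls. All other operations are free.

\paragraph{Resolution.}
With $a(H)$ as in \eqref{eq:rate}, put
$$
K_*(H)=\min(n,M)^{1/(2H+1)}\qquad\text{or}\qquad K_*(H)=\min\{n^{1/(2H+1)},\,Q^{2a(H)}\}
$$
under sampling or coherent access, respectively. In both cases the claimed rate is of order $K_*(H)^{-1/2}$. Note that $1/(2a(H))=\min\{(4H+2)/3,\ H+3/4\}$. Constants implied by $\lesssim$ never depend on $n$, $K$ or the budget.

\section{Circuits}\label{sec:circuits}

In this section the oracle prepares a fixed state $\ket X$, and the basis is partitioned into $K$ cells with probabilities $p_1,\dots,p_K$. Write $y=Kp$. Let $D$ be a known real matrix with $K$ columns and at most $K$ rows. We assume that $L\ge1$ bounds $\|y\|_\infty$ and the absolute row and column sums of $D$, so that $\|D\|\le L$. The target and its cost are
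$$
E=K^{-1}\|Dy\|^2\le L^4,\qquad c(s,K)=\min\{s^{2/3}K^{1/3},\ (sK)^{1/2}\}.
$$

\subsection{Linear Phases}

We use the following theorem of Kothari and O'Donnell \cite[Theorem~1.1]{KO}. For any $u\in\mathbb R^K$, $O(T\log(1/\eta))$ queries estimate $\langle u,p\rangle$ to within $\sigma(u)/T$ with probability at least $1-\eta$. Here $\sigma(u)^2\le\sum_kp_ku_k^2$ is the variance of $u$ under $p$, and it need not be known.

\begin{lemma}[Linear phase]\label{lem:linear}
Let the basis states of a control register specify vectors $u\in\mathbb R^K$. For $\eta,b>0$, a circuit with $O_\eta(1+b)$ queries implements $\ket u\mapsto e^{i\langle u,p\rangle}\ket u$ to within $\eta$ in norm on every input for which the mean of $\sum_kp_ku_k^2$ is at most $b^2$.
\end{lemma}

\begin{proof}
Run the estimator coherently on fresh ancillas, with failure probability $\eta^2/16$. Apply its output as a phase and run it backwards. The error on $\ket u$ is at most $\sigma(u)/T+\eta/2$, and the errors for different control states are orthogonal. Take $T=\lceil2b/\eta\rceil$.
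\end{proof}

\subsection{Quadratic Phases}

\begin{proposition}[Quadratic phase]\label{prop:phase}
Let $\eta>0$ and let $K$ be large in terms of $L$ and $\eta$. Suppose that $s\ge1/(2L^4)$ and
\begin{equation}\label{eq:weak}
S:=s\|Dy\|_\infty^2\le K^{5/9}.
\end{equation}
Then $O_{L,\eta}(c(s,K))$ queries prepare a qubit within trace distance $\eta$ of $(\ket0+e^{isE}\ket1)/\sqrt2$.
\end{proposition}

\begin{proof}
We give two circuits. Each contains a bounded number of linear phases and approximately multiplies its initial state by $e^{isE}$. Each is the identity when those phases are omitted, so it suffices to condition the phases on a qubit in the state $\ket+$. By a telescoping sum, Lemma~\ref{lem:linear} need only be applied to the states that occur when the earlier phases are exact.

\emph{Copies as probes, for $s\le K$.} Let $m=\lceil s^{2/3}K^{1/3}\rceil\le K$ and $\tau=s/(2m)\le\sqrt{m/K}$, and prepare $\ket X^{\otimes m}$. Let $V$ be the diagonal operator with value $(D^\top Dy)_k$ on cell $k$, and let $\mathsf R=2\ket X\bra X-I$. Since $\bra XV\ket X=E$,
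$$
(V+\mathsf RV\mathsf R)\ket X=2E\ket X .
$$
Applying $\exp\{i\tau(V+\mathsf RV\mathsf R)\}$ to all $m$ registers therefore gives the phase $e^{isE}$. Suzuki's fourth-order formula \cite{Su} approximates this exponential to within $O((\tau\|V\|)^5)$ by a fixed number of factors $e^{i\lambda\tau V}$ and $\mathsf Re^{i\lambda\tau V}\mathsf R$, with fixed real constants $\lambda$. We have $\tau^2\|V\|^2\lesssim S/\sqrt{mK}$ and $m\gtrsim S^{2/3}K^{1/3}$. The total error over the registers is thus at most a constant times
$$
m^{-1/4}(S/\sqrt K)^{5/2}\lesssim S^{7/3}K^{-4/3}\le K^{-1/27}.
$$

A layer $\mathsf R^{\otimes m}$ costs $2m$ queries. A layer $(e^{i\lambda\tau V})^{\otimes m}$ is a single linear phase, with $u=\lambda\tau KD^\top Dh$, where $h$ is the histogram of the cell labels of the $m$ registers. It satisfies $\sum_kp_ku_k^2\lesssim\tau^2K\|h\|^2$. At every stage the registers are in a product state, and each factor is $\ket X$ multiplied by a function of the cell label. This function stays bounded, because a phase preserves its supremum and $\mathsf R$ at most triples it. The labels are therefore independent with probabilities $O(1/K)$, and the mean of $\|h\|^2$ is $O(m+m^2/K)=O(m)$. Lemma~\ref{lem:linear} applies with $b\lesssim\tau\sqrt{Km}\le m$.

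\emph{Qubits as probes, for $s>K$.} Take one qubit in state $\ket0$ for each row of $D$, and put $\theta_k=\tau(Dy)_k$ with $\tau=\sqrt{s/(8K)}$. On the basis state with $\sigma^z$-eigenvalues $\zeta_k=\pm1$, the layer $\bigotimes_ke^{i\lambda\theta_k\sigma^z}$ is the linear phase with $u=\lambda\tau KD^\top\zeta$. For bounded $\lambda$ it costs $O(\tau K)=O(\sqrt{sK})$ queries. A change of basis gives the same layer for $\sigma^x$ and $\sigma^y$.

The group commutator has an expansion
$$
C(\theta)=e^{i\theta\sigma^x}e^{i\theta\sigma^y}e^{-i\theta\sigma^x}e^{-i\theta\sigma^y}=\exp\{-2i\theta^2\sigma^z+\theta^3C_3+\theta^4C_4+O(\theta^5)\}.
$$
By the Baker--Campbell--Hausdorff formula, $U(\theta)=C(\theta)C(-\theta)=\exp\{-4i\theta^2\sigma^z+2\theta^4C_4+O(\theta^5)\}$, and hence
$$
U(\theta)^{-4}\,U(\sqrt2\,\theta)=e^{8i\theta^2\sigma^z}+O(|\theta|^5).
$$
Apply this sequence of forty layers to all the qubits. The total phase is $8\sum_k\theta_k^2=sE$, and the error is $O(K(S/K)^{5/2})=O(K^{-1/9})$.
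\end{proof}

\subsection{Readouts and Cost}

\begin{proposition}[Cost of a quadratic function]\label{prop:cost}
\emph{(a) Sampling.} There is an estimator of $E$ from $2m$ copies with mean squared error $O_L(E/m+K/m^2)$.

\emph{(b) Coherent access.} Let $\delta>0$, let $K$ be large in terms of $L$ and $\delta$, and let $s\ge1$ satisfy \eqref{eq:weak}. Then $O_{L,\delta}(c(s,K))$ queries estimate $E$ to within $1/s$ with probability at least $1-\delta$.
\end{proposition}

\begin{proof}
For (a), measure the cell labels and form independent empirical versions $\hat y,\hat y'$ of $y$ from $m$ shots each. Their covariance is at most $(LK/m)I$. Expanding $K^{-1}\langle D\hat y,D\hat y'\rangle$ about $y$ gives the bound.

For (b), we use the doubling schedule of phase estimation, as in \cite{KLY}. Let $s_j=2^{-j}s$, from $j=0$ to the first $j$ with $s_jL^4\le1$. Apply Proposition~\ref{prop:phase} with a small absolute $\eta$. Measuring $O(1+j+\log(1/\delta))$ such qubits in the two equatorial bases gives $s_jE$ modulo $2\pi$ to within $1/2$, except with probability $2^{-j-1}\delta$. The smallest $s_j$ leaves no ambiguity, and each estimate resolves the ambiguity of the next. The costs are summable because $c(s_j,K)\le2^{-j/2}c(s,K)$.
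\end{proof}

\section{Estimating the Hurst Exponent}\label{sec:hurst}

The shares involve the exponential of the fBm. Ignoring the exponential would leave a relative bias of order $K^{-2H}$, which exceeds $K^{-1/2}$ when $H<1/4$; a related bias is corrected iteratively in \cite{CHLRS}. We remove it with exact lognormal moments.

\subsection{Calibration}

Let $K$ be a large power of two with $K^{2H+1}\le n$, and put
$$
\ell=n/K,\qquad z=\nu^2K^{-2H},\qquad Z(u)=\nu B^H(u/K).
$$
Then $1/\ell\lesssim z$. For a block $0\le k<K$ and a parity $\iota\in\{0,1\}$, let $w_k^\iota$ be the average of $X_t^2$ over $k\ell\le t<(k+1)\ell$ with $t\equiv\iota$ modulo $2$. We use three filters,
$$
\alpha^0=(1),\qquad\alpha^1=(1,-2,1),\qquad\alpha^2=\tfrac12(1,1,-2,-2,1,1),
$$
and write $(\alpha w)_k=\sum_{r\ge0}\alpha_rw_{k+r}$. With sums over $0\le k\le K-6$, define
$$
T_j=\frac1K\sum_k(\alpha^jw^0)_k(\alpha^jw^1)_k,\qquad I_K=\frac1K\sum_ke^{2Z(k)} .
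$$
Let $\mu_j^\iota$ be the signed measure on $[0,6)$ with mass $2\alpha^j_r/\ell$ at each point $t/\ell\in[r,r+1)$ with $t\equiv\iota$. For $j=1,2$ it annihilates affine functions. Set
$$
\Psi_j(H,z)=\iint e^{-z|s-t|^{2H}/2}\,\mu_j^0(ds)\,\mu_j^1(dt).
$$

\begin{lemma}[Record error]\label{lem:record}
Uniformly over $\Theta$, $\E(T_j-\Psi_jI_K)^2\lesssim z^2/K$ for $j=1,2$, and $\E(T_0-\Psi_0I_K)^2\lesssim1/K$. For $j=1,2$, every fixed $L^r$ norm of $(\alpha^jw^\iota)_k$ is $O(\sqrt z)$.
\end{lemma}

\begin{proof}
Take $j\in\{1,2\}$ and drop it from the notation.

\emph{Innovations.} Given $Z$, the mean of $(\alpha w^\iota)_k$ is $\int(e^{Z(k+s)}-e^{Z(k)})\mu^\iota(ds)$, which is $O(\sqrt z)$ in $L^r$. The deviation from this mean is $O(\ell^{-1/2})$ in $L^r$. This proves the last claim. Given $Z$, the two parities are independent, and so are summands of $T$ whose indices differ by at least $6$. Hence $T-\E(T\mid Z)$ has mean square $O(z^2/K)$, and
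$$
\E(T\mid Z)-\Psi I_K=\frac1K\sum_kV_k,\qquad V_k=\iint e^{Z(k+s)+Z(k+t)}\,\pi(ds,dt),
$$
where $\pi=\mu^0\otimes\mu^1-\Psi\delta_{(0,0)}$. Since $|\Psi|\lesssim z$, we have $\E V_k^2\lesssim z^2$. It remains to show that $|\E V_kV_l|\lesssim z^2d^{-2}$ whenever $d=\min(k,l,|k-l|)\ge12$. The sum over all pairs is then $O(Kz^2)$.

\emph{Volatility.} For $(u_1,\dots,u_4)=(k+s,k+t,l+s',l+t')$,
$$
\E\exp\sum_iZ(u_i)=\exp\Big\{2z\sum_iu_i^{2H}-\frac z2\sum_{i<i'}|u_i-u_{i'}|^{2H}\Big\}.
$$
Thus $\E V_kV_l=\int e^{\Phi}\,d\tilde\pi\,d\tilde\pi'$, where $\tilde\pi=e^{-z|s-t|^{2H}/2}\pi$, the measure $\tilde\pi'$ is its copy in $(s',t')$, and
$$
\Phi=2z\sum_iu_i^{2H}-\frac z2\sum_{i\le2<i'}|u_i-u_{i'}|^{2H}.
$$
By the definition of $\Psi$, $\tilde\pi=\mu^0\otimes\mu^1+\pi_1$, where $\pi_1$ has mass zero and total variation $O(z)$.

Put $\kappa=\sqrt z\,d^H\lesssim1$. Because $zK^{2H}=\nu^2$, the function $\Phi$ is bounded, its first derivatives are $O(\kappa/d)$, and its derivatives of order $r\ge2$ are $O(\kappa^2d^{-r})$. Moreover $\Phi_{st}=0$, so
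$$
\partial_s^2\partial_t^2e^\Phi=e^\Phi(\Phi_{ss}+\Phi_s^2)(\Phi_{tt}+\Phi_t^2),
$$
and any further derivative of order $r$ of this function is $O(\kappa^4d^{-4-r})$. An integral against $\mu^0\otimes\mu^1$ is at most a constant times the supremum of $\partial_s^2\partial_t^2$ of the integrand. An integral against $\pi_1$ is at most $O(z)$ times the supremum of its gradient. Therefore
$$
|\E V_kV_l|\lesssim\kappa^4d^{-8}+z\kappa^4d^{-5}+z^2d^{-2}\lesssim z^2d^{-2}.
$$

For $j=0$ the same argument applies with bounded summands. The measure $\tilde\pi$ has mass zero and bounded variation, which gives $|\E V_kV_l|\lesssim d^{-2}$.
\end{proof}

\begin{lemma}[Identification]\label{lem:ident}
There are $z_0,\ell_0,c>0$ such that, for $\ell\ge\ell_0$, the map $G=(\Psi_2/\Psi_1,\ \Psi_1/\Psi_0)$ extends continuously to $[H_-,H_+]\times[0,z_0]$ and satisfies $\|G(H,z)-G(H',z')\|\ge c|H-H'|$ there.
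\end{lemma}

\begin{proof}
The functions $\Psi_0$, $\Psi_1/z$ and $\Psi_2/z$ are $C^1$ up to $z=0$. They are Riemann sums and converge in $C^1$ as $\ell\to\infty$. At $z=0$ the limits are $1$, $\psi(H)$ and $4^H\psi(H)$. Here $\psi(H)>0$ is the variance of a second difference of unit-interval averages of fBm, and the factor $4^H$ comes from self-similarity. For small $z_0$ and large $\ell$ we therefore have
$$
\partial_HG_1\ge c_1,\qquad|\partial_zG_1|\le C_1,\qquad\partial_zG_2\ge c_1,\qquad|\partial_HG_2|\le C_1z_0 .
$$
It follows that $|\Delta G_1|+(C_1/c_1)|\Delta G_2|\ge(c_1-C_1^2z_0/c_1)|\Delta H|$, and we decrease $z_0$ if necessary.
\end{proof}

\subsection{Estimator}

The blocks and parities form $2K$ cells, whose rescaled shares are $y=w/\bar w$ with $\bar w=\|X\|^2/n$. By polarization,
\begin{equation}\label{eq:polar}
T_j/\bar w^2=\frac1{4K}\big\{\|\alpha^j(y^0+y^1)\|^2-\|\alpha^j(y^0-y^1)\|^2\big\},
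\end{equation}
and Proposition~\ref{prop:cost} applies to both terms. Given estimates $\hat T_j$ of \eqref{eq:polar}, the \emph{fit at resolution $K$} minimizes the distance from $G(H,z)$ to $(\hat T_2/\hat T_1,\ \hat T_1/\hat T_0)$ over $[H_-,H_+]\times[0,z_0]$ and returns the first coordinate.

\begin{theorem}[Attainable rates]\label{thm:upper}
For every $\delta>0$ there is $C=C(\Theta,\delta)$ with the following property. In either access model, for every $n$ and every budget, some protocol satisfies
$$
\Pr\nolimits_{H,\nu}\big\{|\widehat H-H|>CK_*(H)^{-1/2}\big\}\le\delta\qquad\text{for all }(H,\nu)\in\Theta.
$$
\end{theorem}

\begin{proof}
Let $N$ be the smaller of $n$ and the budget. We may assume that $N$ is large, since otherwise a large $C$ makes the claim trivial.

\emph{A fixed resolution.} Let $K$ be large with $K^{2H+1}\le n$. For a suitable $L=L(\Theta,\delta)$, the following bounds hold together with probability at least $1-\delta/10$:
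\begin{itemize}
\item $\bar w$ and $I_K$ lie in $[1/L,L]$, and $\|y\|_\infty\le L$;
\item $|T_0-\Psi_0I_K|\le L/\sqrt K$, and $|T_j-\Psi_jI_K|\le Lz/\sqrt K$ for $j=1,2$;
\item $K^{-1}\|\alpha^jy^\iota\|^2\le Lz$ and $\|\alpha^jy^\iota\|_\infty^2\le LzK^{1/20}$ for $j=1,2$ and both parities.
\end{itemize}
The first line follows from tightness of $\sup|Z|$ and chi-squared concentration in cells of size $\ell/2\gtrsim K^{2H}$. The others follow from Lemma~\ref{lem:record}, with $r=40$ for the maximum. On this event, Lemma~\ref{lem:ident} shows that the fit has error $O(K^{-1/2})$, provided that $\hat T_0$ has error $O(K^{-1/2})$ and $\hat T_1,\hat T_2$ have error $O(zK^{-1/2})$. By Proposition~\ref{prop:cost}(a), any number of copies $\gtrsim K^{2H+1}$ gives this accuracy with probability $1-\delta/10$.

\emph{Pilot.} Spend half the budget on copies and fit at the largest power of two below $N^{1/3}$. With probability at least $1-\delta/5$, the result $\tilde H$ has error $O(N^{-1/6})$. Since $\log K_*\lesssim\log N$, the ratio $K_*(\tilde H)/K_*(H)$ then lies in $[1/2,2]$. Let $K$ be the largest power of two not exceeding $c_0K_*(\tilde H)$, for a small constant $c_0\le1/2$. When the pilot succeeds, $K$ takes one of three deterministic values, so a union bound covers its dependence on the record.

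\emph{Final fit.} Under sampling access, the remaining copies suffice. Under coherent access, apply Proposition~\ref{prop:cost}(b) to each of the six terms in \eqref{eq:polar}, with failure probability $\delta/60$. Take $s=\sqrt K$ for $j=0$, and $s=K^{2\tilde H+1/2}\asymp\sqrt K/z$ for $j=1,2$. Condition \eqref{eq:weak} holds because $1/2+1/20<5/9$. The number of queries is at most a constant times
$$
c(K^{2\tilde H+1/2},K)=\min\{K^{(4\tilde H+2)/3},\ K^{\tilde H+3/4}\}=K^{1/(2a(\tilde H))}.
$$
For small $c_0$ this fits in the remaining budget.
\end{proof}

The two circuits exchange roles at $s=K$. Since the estimator needs $s\asymp K^{2H+1/2}$, this happens at $H=1/4$.

\section{Lower Bounds}\label{sec:lower}

For $x\in\mathbb R^n$ let $J(x)=\sum_tx_t(\ket t\bra\emptyset-\ket\emptyset\bra t)$. The unitary $\A_X=\exp\{\frac\pi2J(X/\|X\|)\}$ prepares $\ket X$, and it is the oracle used in this section. For a symmetric $n\times n$ matrix $R$, define
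$$
\mathcal S_R=\sum_{s\ne t}R_{st}(\eps_s^2-1)(\eps_t^2-1)+\sum_tR_{tt}(\eps_t^4-6\eps_t^2+3).
$$

\begin{theorem}[Optimality]\label{thm:lower}
Let $(H_0,\nu_0)$ be an interior point of $\Theta$. There is $c>0$ such that the following holds in either access model once $n$ and the budget are large enough. For some $(H_1,\nu_1)\in\Theta$ with $H_1=H_0+cK_*(H_0)^{-1/2}$, every protocol satisfies
$$
\max_{i=0,1}\ \Pr\nolimits_{H_i,\nu_i}\big\{|\widehat H-H_i|\ge\tfrac c2K_*(H_0)^{-1/2}\big\}\ge\tfrac14 .
$$
\end{theorem}

Since $K_*(H_1)/K_*(H_0)\to1$, this matches Theorem~\ref{thm:upper}.

\begin{proof}
Put $K=K_*(H_0)$, $z=K^{-2H_0}$ and $\delta=c/\sqrt K$, with $c\le1$. The state depends on the log-variance only through its increments. These have spectral density $f_0(\omega)=\nu_0^2c_{H_0}|\omega|^{-2H_0-1}$, where $c_H$ is positive and smooth in $H$. For $0\le u\le\delta$, let
$$
f_u(\omega)=f_0(\omega)\,|\omega/K|^{-2u}.
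$$
Then $f_\delta$ corresponds to $H_1=H_0+\delta$ and to a scale $\nu_1$ that tends to $\nu_0$.

Fix a protocol that accepts or rejects. Let $P(u,u')$ be its acceptance probability when the spectral density is $f_u$ on $|\omega|\le K$ and $f_{u'}$ on $|\omega|>K$. We show that
\begin{equation}\label{eq:goal}
|P(0,0)-P(\delta,0)|+|P(\delta,0)-P(\delta,\delta)|\lesssim\delta\sqrt K+o(1),
\end{equation}
uniformly over protocols. For small $c$ the two output laws are then within $1/2$ in total variation, and the theorem follows.

\emph{Low frequencies.} Here we may reveal the whole log-variance. Let $f$ be the density that defines $P(u,0)$, and let $h=\partial_u\log f=-2\log|\omega/K|\,\mathbf 1_{|\omega|\le K}$. Let $\mathcal V\subset L^2(f)$ be spanned by the functions $e^{i\omega t/n}-1$, $0<t<n$. The Fisher information about $u$ in the Gaussian increments is half the squared Hilbert--Schmidt norm of multiplication by $h$, compressed to $\mathcal V$. It is therefore at most
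$$
\int h^2kf\,d\omega,\qquad k(\omega)=\sup\{|\phi(\omega)|^2:\phi\in\mathcal V,\ \|\phi\|_{L^2(f)}=1\}.
$$
Every $\phi\in\mathcal V$ has frequencies in $[0,1]$, so it equals its convolution with a fixed Schwartz function. Hence
$$
|\phi(\omega)|^2+|\phi'(\omega)|^2\lesssim\int|\phi(\omega')|^2(1+|\omega-\omega'|)^{-3}\,d\omega'.
$$
The density $f$ decreases in $|\omega|$, no faster than $|\omega|^{-3}$, and $f(1)\asymp1$. Thus $f(\max(1,|\omega|))\lesssim(1+|\omega-\omega'|)^3f(\omega')$. It follows that $kf\lesssim1$ for $|\omega|\ge1$. For $|\omega|\le1$ it follows that $k\lesssim\omega^2$, because $\phi(0)=0$. The information is therefore $O(K+\log^2K)=O(K)$, and $|P(0,0)-P(\delta,0)|\lesssim\delta\sqrt K$.

\emph{High frequencies.} Up to an irrelevant constant, the log-variance in $P(\delta,u)$ is a sum of independent processes $Y+Z^u$. The process $Y$ starts at zero and carries the frequencies $|\omega|\le K$. The process $Z^u$ is stationary with density $f_u\mathbf 1_{|\omega|>K}$ and variance $O(z)$. The increments of both over a lag $\tau\le1$ have variance $O(\tau^{2H_0})$. By the Dudley and Borell inequalities, their suprema on $[0,1]$ have uniformly bounded exponential moments of every order. Indexing the grid values by $t$, put
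$$
v_t=\frac{\exp(Y_t+Z^u_t-\frac12\Var Z_t^u)}{n^{-1}\sum_se^{Y_s}},\qquad x_t=\sqrt{v_t/n}\;\eps_t,
$$
so that $x/\|x\|$ is the encoded record.

The covariance matrix of $Z^u$ has derivative $-R$ in $u$, where
$$
R_{st}=\int_{|\omega|>K}2\log|\omega/K|\,f_u(\omega)\,e^{i\omega(s-t)/n}\,d\omega .
$$
This is a positive semidefinite Toeplitz matrix. The density in the integral is $O\big((z/K)\min(1,|\omega/K|^{-1-H_0})\big)$. Integrating this bound, and periodizing it with period $2\pi n$, gives
\begin{equation}\label{eq:R}
R_{tt}\lesssim z,\qquad\|R\|\lesssim zn/K,\qquad\|R\|_{\rm HS}^2\le\|R\|\operatorname{tr}R\lesssim z^2n^2/K.
\end{equation}
For bounded measurable $F$, let $\bar F(v)=\E\{F(x)\mid v\}$. Gaussian interpolation in $Z^u$ gives $\frac d{du}\E\bar F=-\frac12\sum_{s,t}R_{st}\E(v_sv_t\partial_s\partial_t\bar F)$; the centring by $\frac12\Var Z^u_t$ cancels the first-order term. Differentiating the Gaussian density of $x$ in its variances turns this into
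\begin{equation}\label{eq:interp}
\frac d{du}\E F(x)=-\frac18\,\E\{F(x)\,\mathcal S_R\}.
\end{equation}
There are three cases, according to which quantity determines $K$.

\emph{The record is the limit: $nz=K$.} Let $F(x)$ be the acceptance probability on $x/\|x\|$. By orthogonality of Hermite polynomials, \eqref{eq:interp} is $O(\|R\|_{\rm HS})=O(\sqrt K)$. This gives \eqref{eq:goal}.

\emph{The copies are the limit: $Mz=K$.} Build $Z^0$ and $Z^\delta$ from the same spectral white noise, and use the same $Y$ and $\eps$. Each difference $Z^0_t-Z^\delta_t$ has variance $O(\delta^2z)$. The distance between the two normalized records is at most
$$
\Big\{\sum_t\eps_t^2(Z_t^0-Z_t^\delta)^2\Big/\sum_t\eps_t^2\Big\}^{1/2}
$$
times a factor with bounded second moment, so its mean is $O(\delta\sqrt z)$. The trace distance between $M$ copies is at most $\sqrt M$ times this distance. This gives \eqref{eq:goal}.

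\emph{The queries are the limit: $K=Q^{2a(H_0)}$.} We first replace the normalized oracle by evolutions under $J(x)$, using the composite pulses of Brown, Harrow and Chuang \cite{BHC}. Let $\xi=\|x\|-1$. Conjugating $e^{\tau J(x)}$ by a phase on $\ket\emptyset$ gives $e^{i\tau(1+\xi)\sigma}$ on the plane spanned by $\ket\emptyset$ and $x$, for any equatorial Pauli matrix $\sigma$, and the identity off that plane. Products and conjugates of pulses with $\tau=2\pi$ give $\exp\{i\xi\Sigma+O(\xi^2)\}$ for every traceless Hermitian $\Sigma$. Group commutators then give $\exp\{i\xi^r\Sigma+O(\xi^{r+1})\}$ for every $r$. Correcting the pulse $e^{\pi J(x)/2}$ order by order, we obtain for each $r$ a fixed sequence equal to $\A_X+O(|\xi|^r)$.

Substitute this sequence for every query, and let $F(x)$ be the resulting acceptance probability. The $L^r$ norm of $\xi$ is $O(\sqrt z+n^{-1/2})=O(\sqrt z)$, and $z$ is a fixed negative power of $Q$. For a fixed large $r$, therefore, $\E F(x)=P(\delta,u)+o(1)$.

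Now condition on $v$ and apply Lemma~\ref{lem:response} below, with $q\asymp Q\max(1,\max_t\sqrt{v_t})$. By \eqref{eq:R}, the derivative \eqref{eq:interp} is at most a constant times
$$
z\big(Q^{3/2}K^{-1/2}+Q^2K^{-1}\big).
$$
The definition of $a$ gives $Q^{3/2}\le K^{2H_0+1}$ and $Q^2\le K^{2H_0+3/2}$. Both terms are thus at most $\sqrt K$, which completes \eqref{eq:goal}.
\end{proof}

It remains to prove the bound used in the last case. It assumes no relation between $q$ and $n$. This matters because the budgets of interest reach $n^{2/3}$, where a circuit can read individual returns.

\begin{lemma}[Response to correlated variances]\label{lem:response}
Fix $\sigma\in[0,1]^n$ and let $x_t=\sigma_t\eps_t/\sqrt n$. Consider a circuit that alternates fixed unitaries with evolutions $e^{\pm\tau J(x)}$, possibly controlled, of total duration at most $q$, where $q\ge1$. Let $F$ be its acceptance probability given $\eps$. Let $R$ be positive semidefinite with $R_{tt}\le\rho$ and $\|R\|\le\beta$, where $0<\rho\le\beta$. Then, with an absolute constant,
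$$
|\E(F\mathcal S_R)|\lesssim\Delta:=\sqrt{\rho\beta}\,\frac{q^{3/2}}{\sqrt n}+\beta\,\frac{q^2}n .
$$
\end{lemma}

\begin{proof}
\emph{Two growth bounds.} Let $\gamma$ be the standard Gaussian law on $\mathbb R$. Regard the state of the circuit, as a function of $\eps$, as a unit vector $\psi\in L^2(\gamma)^{\otimes n}\otimes\mathcal H$. Initially it is constant in $\eps$. If $\Pi$ is the accepting projector, then $\E(F\mathcal S_R)=\langle\Pi\psi,\mathcal S_R\psi\rangle$ at the end of the circuit. The projector $\Pi$ commutes with every operator $W$ on $L^2(\gamma)^{\otimes n}$, so
\begin{equation}\label{eq:split}
|\langle\Pi\psi,(W+W^*)\psi\rangle|\le2\|W\psi\|.
\end{equation}
We will split $\mathcal S_R$ into such terms, with $W$ annihilating constants.

During an evolution, let $\psi^\emptyset=\bra\emptyset\psi$ and $\psi^i=\sigma_i\bra i\psi$ be the components in the query register, restricted to the branch where the control is on. Then $\sum_i\|W\psi^i\|^2\le\|W\psi\|^2$ for every $W$. Write $W^{(i)}=[W,\eps_i]$. The generator of the evolution is skew-adjoint, and the commutator of $W$ with it maps $\psi$ to
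$$
\pm n^{-1/2}\Big(\sum_i\sigma_i\ket i\otimes W^{(i)}\psi^\emptyset-\ket\emptyset\otimes\sum_iW^{(i)}\psi^i\Big).
$$
Define the \emph{column} $\operatorname{col}W=\sum_i\|W^{(i)}\psi\|^2$ and the \emph{row} $\operatorname{row}W=\|\sum_iW^{(i)}\psi^i\|^2$. Then
\begin{align}
\frac d{d\tau}\|W\psi\|&\le n^{-1/2}(\operatorname{col}W+\operatorname{row}W)^{1/2},\label{eq:g1}\\
\Big|\frac d{d\tau}\langle\psi,W\psi\rangle\Big|&\le2n^{-1/2}(\operatorname{col}W)^{1/2}\qquad\text{if }W=W^*.\label{eq:g2}
\end{align}
In \eqref{eq:g2} each $W^{(i)}$ is skew-adjoint and can be moved onto $\psi^\emptyset$, so no row appears. Bound \eqref{eq:g1} also holds for a vector of operators $W$. The fixed unitaries change neither $\|W\psi\|$ nor $\langle\psi,W\psi\rangle$.

\emph{One-site operators.} On $L^2(\gamma)$, let $\mathbf 1$ be the constant function, $g=\eps^2-1$, and
$$
P=I-\ket{\mathbf 1}\bra{\mathbf 1},\qquad A=\ket{\mathbf 1}\bra g,\qquad B=\tfrac12PgP,\qquad\Gamma=[A,\eps]=\ket{\mathbf 1}\bra{\eps g}-\ket\eps\bra g .
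$$
Then
$$
g=A+A^*+2B,\qquad A\mathbf 1=B\mathbf 1=\Gamma\mathbf 1=0,\qquad[A^*,\eps]=-\Gamma^*,\qquad2[B,\eps]=\Gamma^*-\Gamma .
$$
Every one-site operator in this proof is a polynomial multiplier plus a finite-rank operator built from polynomials. The commutator of any two is therefore bounded. All vectors have polynomial growth in $\eps$, which justifies the manipulations. A subscript $t$ denotes the action on site $t$.

Let $N=\sum_tP_t$. Since $\operatorname{col}N\lesssim n$, bound \eqref{eq:g2} gives, at all times,
\begin{equation}\label{eq:N}
\sum_t\|\Gamma_t\psi\|^2\lesssim\langle\psi,N\psi\rangle\lesssim q .
\end{equation}
Also $[A,A^*]\le2$, so for real coefficients $c_t$ and any vector $\phi$,
\begin{equation}\label{eq:ccr}
\Big\|\sum_tc_tA_t^*\phi\Big\|^2\le\Big\|\sum_tc_tA_t\phi\Big\|^2+2\|c\|^2\|\phi\|^2 .
\end{equation}

\emph{Weighted sums.} Let $R^\circ$ be $R$ with its diagonal set to zero. Its norm is at most $\beta$, and its rows have squared length at most $\rho\beta$. For a one-site operator $Y$, put $\hat Y_i=\sum_tR^\circ_{it}Y_t$, which does not act on site $i$. We claim that at all times
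\begin{equation}\label{eq:sums}
\sum_i\|\hat Y_i\psi\|^2\lesssim\Lambda:=\rho\beta q+\beta^2q^2/n\qquad\text{for }Y\in\{A,B\}.
\end{equation}
Let $W=\sum_i\hat Y_i^*\hat Y_i$, $T=(R^\circ)^2$ and $\check Y_i=\sum_tT_{it}Y_t$. Then
$$
W^{(i)}=[Y^*,\eps]_i\,\check Y_i+\check Y_i^*\,[Y,\eps]_i,\qquad\sum_i\|\check Y_i\psi\|^2\le\beta^2\langle\psi,W\psi\rangle .
$$
For $Y=B$, the operator $\check Y_i$ is self-adjoint. For $Y=A$, use \eqref{eq:ccr} to replace $\check Y_i^*$ by $\check Y_i$; by \eqref{eq:N} and $\sum_tT_{it}^2\le\rho\beta^3$, this adds $O(\rho\beta^3q)$ to the column. In both cases, commuting $\check Y_i$ past $[Y,\eps]_i$ leaves an operator of norm $O(T_{ii})=O(\rho\beta)$. Hence
$$
\operatorname{col}W\lesssim\beta^2\big(\langle\psi,W\psi\rangle+\rho\beta q\big)+n(\rho\beta)^2 .
$$
By \eqref{eq:g2}, the maximum $w$ of $\langle\psi,W\psi\rangle$ over time satisfies $w\lesssim\rho\beta q+\beta qn^{-1/2}(w+\rho\beta q)^{1/2}$. This proves \eqref{eq:sums}. Note that $q\sqrt{\Lambda/n}\le\Delta$.

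\emph{Splitting the off-diagonal part.} We have $\sum_{s,t}R^\circ_{st}g_sg_t=W_1+W_1^*+2W_2$, where
$$
W_1=\sum_{s,t}R^\circ_{st}(A_sA_t+4B_sA_t+2B_sB_t),\qquad W_2=W_2^*=\sum_{s,t}R_{st}^\circ A_s^*A_t .
$$
Both operators annihilate constants. In the commutator of $W_1$ with $\eps_i$, the terms $\hat A_i\Gamma_i$ cancel, and we obtain
$$
W_1^{(i)}=2\hat A_i\Gamma_i^*+2\hat B_i(\Gamma+\Gamma^*)_i,\qquad W_2^{(i)}=\hat A_i^*\Gamma_i-\hat A_i\Gamma_i^* .
$$
By \eqref{eq:N}, \eqref{eq:ccr} and \eqref{eq:sums}, both columns are $O(\Lambda)$.

\emph{The rows.} Each piece of a row has the form $\|\sum_iL_i\phi^i\|^2$, where $\phi^i=U_i\psi^i$ and $U\in\{\Gamma,\Gamma^*,\Gamma+\Gamma^*\}$. Commuting $U_i$ outwards in \eqref{eq:sums} and \eqref{eq:N} gives
\begin{equation}\label{eq:phi}
\sum_{i,j}\|\hat Y_j\phi^i\|^2\lesssim\Lambda+\rho\beta\lesssim\Lambda\quad(Y=A,B),\qquad\sum_i\langle\phi^i,N\phi^i\rangle\lesssim q .
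\end{equation}
We use the identity
\begin{equation}\label{eq:swap}
\Big\|\sum_iL_i\phi^i\Big\|^2=\sum_{i,j}\langle L_j^*\phi^i,L_i^*\phi^j\rangle+\sum_{i,j}\langle\phi^i,[L_i^*,L_j]\phi^j\rangle,
\end{equation}
whose first sum is at most $\sum_{i,j}\|L_j^*\phi^i\|^2$.

For $L_i=\hat B_i$, the commutators vanish and \eqref{eq:swap} is $O(\Lambda)$.

For $L_i=\hat A_i^*$, the first sum is $O(\Lambda)$. The second is at most $2\sum_t\|\sum_iR^\circ_{it}\phi^i\|^2\lesssim\beta^2$.

For $L_i=\hat A_i$, we have $U=\Gamma^*=P\Gamma^*$, so $\phi^i$ lies in the range of $P_i$. So does $\hat A_j^*\phi^i$, because $A^*P=0$. We may therefore insert $P_iP_j$ in each term of the first sum. By \eqref{eq:ccr} and \eqref{eq:phi}, that sum is at most
$$
\sum_{i,j}\|\hat A_j^*P_j\phi^i\|^2\le\sum_{i,j}\|\hat A_j\phi^i\|^2+2\rho\beta\sum_i\langle\phi^i,N\phi^i\rangle\lesssim\Lambda .
$$
The second sum is at most $2\sum_t\|\sum_iR^\circ_{it}P_i\phi^i\|^2$. The Cauchy--Schwarz inequality on each joint eigenspace of the $P_i$ bounds this by $2\rho\beta\sum_i\langle\phi^i,N\phi^i\rangle\lesssim\Lambda$.

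Thus $\operatorname{row}W_1\lesssim\Lambda$ and $\operatorname{row}W_2\lesssim\Lambda+\beta^2$. Integrating \eqref{eq:g1} gives
$$
\|W_1\psi\|\lesssim\Delta,\qquad\|W_2\psi\|\lesssim\Delta+\beta q/\sqrt n .
$$
If $q\ge\min(\sqrt n,\beta/\rho)$, the last term is at most $\Delta$, and \eqref{eq:split} settles the off-diagonal part.

\emph{Short circuits.} If $q<\min(\sqrt n,\beta/\rho)$, we bound the contribution of $W_2$ directly:
$$
|\langle\Pi\psi,W_2\psi\rangle|\le\sum_k\Big\|\sum_t(R^{1/2})_{kt}A_t\psi\Big\|^2+\rho\sum_t\|A_t\psi\|^2 .
$$
Each term equals $\|W\psi\|^2$ for the vector of operators $W=(\sum_tC_{kt}A_t)_k$, with $C=R^{1/2}$ or $C=\sqrt\rho\,I$. Here $W^{(i)}=(C_{ki}\Gamma_i)_k$, so $\operatorname{col}W\lesssim\rho q$ and $\operatorname{row}W\lesssim\beta$. By \eqref{eq:g1}, both terms are $O(\rho q^3/n+\beta q^2/n)$. This is $O(\Delta)$, because $q^3/n\le q\le\beta/\rho$.

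\emph{The diagonal part.} Let $h=\eps^4-6\eps^2+3$ and
$$
Y=\ket{\mathbf 1}\bra h+\tfrac12PhP+\tfrac12\big(\ket\eps\bra{\eps h}-\ket{\eps h}\bra\eps\big).
$$
Then $Y+Y^*=h$. Since $h$ is orthogonal to $\mathbf 1$, $\eps$ and $\eps^2$, the operator $Y$ annihilates both $\mathbf 1$ and the function $\eps$. Hence $[Y,\eps]$ is bounded, self-adjoint and annihilates $\mathbf 1$. For $W_3=\sum_tR_{tt}Y_t$, bound \eqref{eq:N} gives $\operatorname{col}W_3\lesssim\rho^2q$. The operators $W_3^{(i)}$ are self-adjoint and commute, so \eqref{eq:swap} gives $\operatorname{row}W_3\le\operatorname{col}W_3$. Thus $\|W_3\psi\|\lesssim\rho q^{3/2}/\sqrt n\le\Delta$, and \eqref{eq:split} completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

When the Hurst exponent belongs to the volatility, it is carried by a quadratic function of the outcome probabilities, and this limits the value of coherence. Under sampling access, measuring in the time basis is already rate-optimal among all joint measurements, and of order $n$ copies are needed to match the rate of the fully observed record. Under coherent access, the necessary and sufficient number of queries has order $n^{2/3}$ for $H\le1/4$ and $n^{(4H+3)/(8H+4)}$ for $H\ge1/4$. Each regime has its own optimal circuit and its own term in Lemma~\ref{lem:response}. The empirical values of $H$ reported in \cite{GJR} fall in the first regime.

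These statements concern ideal queries to a state that encodes the returns. We have not optimized constants, and we make no claim about gate counts, the cost of loading classical data, or noisy hardware. The model also excludes leverage, that is, correlation between the innovations and the volatility. The optimal rates with leverage, with bounded circuit depth, and with the price path encoded in place of the returns are not determined here.

\end{document}
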